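# Unrestarted CD, DY and Fletcher–Reeves Methods with Exact Line Search: The Sharp Convergence Exponent under Fourth-Order Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line search, the Fletcher–Reeves, CD, DY and mixed spectral CD-DY methods coincide. We study this iteration, without restarts, at minimizers where the Hessian may be singular. Suppose that $f$ is $C^5$ and grows at least like the fourth power of the distance to a $C^3$ manifold of local minimizers, along which the Hessian has constant rank. We prove that the error in $f$ is $O(k^{-4})$ up to a power of $\log k$. This holds from all nearby starting points and, for an isolated minimizer, for every run that accumulates at it. Convexity is not required, provided $f$ does not increase along a step. The exponent is twice that of the gradient method and cannot be improved. For $\frac12\xi^TA\xi+|y|^m/m$, with $A$ positive definite and $m>2$, the error has exact order $k^{-2m/(m-2)}$ from every starting point with $\xi\ne0$ and small $y\ne0$. In two variables we also find the limiting constant.

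## 1. Introduction

This paper asks how fast the classical conjugate gradient methods of Fletcher–Reeves type converge when they are never restarted and the Hessian at the solution is singular.

For the problem $\min_{x\in R^n}f(x)$, write $g_k=\nabla f(x_k)$. A spectral conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{1.1}$$

The FR [1], CD [2] and DY [3] methods take $\theta_k=1$ and, respectively,

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.\tag{1.2}$$

Liu, Du and Wang [4] proposed the mixed choice $\beta_k=\min\{\beta_k^{CD},\beta_k^{DY}\}$ with $\theta_k=1-g_k^Td_{k-1}/g_{k-1}^Td_{k-1}$. When the line search is exact, all four methods are the same.

The global theory of these methods gives $\liminf\|g_k\|=0$ [3–6]. The known rates mostly require a nonsingular Hessian. Cohen [7] proved $n$-step quadratic convergence with restarts. Without restarts, conjugate gradients can be only linearly convergent [8, 9], and the FR method can take long sequences of short steps [10]. Das Gupta et al. [11] obtained a nonasymptotic bound for the FR method on strongly convex functions. Karimi and Vavasis [12] obtained accelerated rates by switching to Nesterov steps when progress is insufficient.

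Singular problems are a standard difficulty in practice. In the experiments of [4], which use an inexact line search, Powell's singular function and its extension [13] take between 454 and 5213 iterations. These functions grow only to fourth order in some directions. The same growth occurs in overparametrized matrix factorization and sensing [14].

For convex functions with growth of order $m>2$, the gradient method has error $O(k^{-m/(m-2)})$, and suitably restarted accelerated methods have error $O(k^{-2m/(m-2)})$ [15, 16]. Under fourth-order growth and a constant rank condition, Davis, Drusvyatskiy and Jiang [14] obtained nearly linear convergence by inserting Polyak steps into gradient descent. We know of no earlier rate for the unrestarted methods (1.2) in this setting.

We determine their convergence exponent under exact line search. Under Assumption 2.1 below, the local error is $O(k^{-4})$ up to logarithmic factors. Thus the unmodified iteration attains the accelerated exponent without restarts, parameters or convexity. In general it does no better. For example,

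$$f(\xi,y)=\frac{\xi^2}{2}+\frac{y^4}{4},\quad \xi_1\neq0,\quad 0<|y_1|<\frac1{\sqrt3}\qquad\Longrightarrow\qquad \lim_{k\to\infty}k^4f(x_k)=\frac9{64}.\tag{1.3}$$

We do not treat inexact line searches, and we do not claim that the logarithmic factors are necessary.

The proofs follow quantities that are conserved, or nearly so, along the iteration. Lemma 2.6 is related to the Lyapunov analysis of inertial dynamics at flat minimizers in [17]. The quantities $J_k$ and $E_k$ below are modelled on the Joachimsthal and Uhlenbeck integrals of classical mechanics; see [18] for discrete systems of this kind. All identities that we need are proved directly.

Section 2 contains the assumption, the algorithm and the lemmas. Section 3 proves the upper bound. Section 4 applies it to Powell's singular function and computes exact rates for a family of test problems.

## 2. Algorithm and Lemmas

**Assumption 2.1.** The function $f$ is continuously differentiable and has a local minimizer $x^*$. In a neighborhood of $x^*$ the following hold.

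(i) $f$ is of class $C^5$.

(ii) The set $S=\{x: f(x)=f(x^*)\}$ is a $C^3$ submanifold, and $\nabla^2f$ has constant rank on $S$.

(iii) $f(x)-f(x^*)\ge c\,\mathrm{dist}(x,S)^4$ for some $c>0$.

Condition (ii) is automatic if $x^*$ is isolated, that is, if $S=\{x^*\}$ locally. We normalize $f(x^*)=0$.

**Algorithm 2.2.**

*Step 1.* Choose $x_1$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$g_{k+1}^Td_k=0,\qquad f\text{ is nonincreasing along the segment from }x_k\text{ to }x_{k+1}.\tag{2.1}$$

*Step 3.* Put $d_{k+1}=-g_{k+1}+\beta_{k+1}^{FR}d_k$, increase $k$ by one, and return to Step 2.

The first local minimizer along the ray satisfies (2.1). For convex $f$, (2.1) is the usual exact line search.

We write $X\lesssim Y$ for $X\le CY$ with $C$ independent of $k$, and $X\asymp Y$ if also $Y\lesssim X$. In this section all constants depend only on $f$ and $x^*$, and all statements concern iterates with nonzero gradient. Put $p_0=0$ and

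$$p_k=\frac{d_k}{\|g_k\|^2},\qquad h_k=\|p_k\|^2,\qquad t_k=\alpha_k\|g_k\|^2,\qquad s_k=x_{k+1}-x_k=t_kp_k.$$

The first lemma does not use Assumption 2.1. Its identities (2.2) are classical [5].

**Lemma 2.3.** *Algorithm 2.2 satisfies*

$$p_k=p_{k-1}-\frac{g_k}{\|g_k\|^2},\quad g_k^Tp_{k-1}=0,\quad g_k^Tp_k=-1,\quad h_k=\sum_{j\le k}\frac1{\|g_j\|^2}.\tag{2.2}$$

*Suppose that $f$ is $C^2$ along the step, and let $H_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$ and $J_k=g_k^Tg_{k+1}/t_k$. Then $t_kp_k^TH_kp_k=1$ and*

$$J_k=\|g_k\|^2p_{k-1}^TH_kp_k=\|g_{k+1}\|^2p_{k+1}^TH_kp_k,\tag{2.3}$$

$$\|g_k\|^2+\|g_{k+1}\|^2=2t_kJ_k+t_k^2\|H_kp_k\|^2.\tag{2.4}$$

*Proof.* The identities (2.2) follow from Step 3, from (2.1) and from the Pythagorean theorem. The relation $g_{k+1}-g_k=t_kH_kp_k$ gives (2.4), and its inner product with $p_k$ gives $t_kp_k^TH_kp_k=1$. Hence

$$J_k=(\|g_k\|^2p_k+g_k)^TH_kp_k=(\|g_{k+1}\|^2p_k-g_{k+1})^TH_kp_k,\tag{2.5}$$

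which is (2.3). □

For $x$ near $x^*$, let $\bar x$ be the nearest point of $S$, and let $\Pi_x$ be the orthogonal projector onto the range of $\nabla^2f(\bar x)$. By Assumption 2.1(ii), both are $C^2$ functions of $x$, and the nonzero eigenvalues of $\nabla^2f(\bar x)$ are bounded away from zero. Define

$$W(x)=(I+\Pi_x)(x-\bar x).$$

**Lemma 2.4.** *Under Assumption 2.1, there is a closed ball $N$ about $x^*$ on which, for all $v\in R^n$,*

$$\|W\|\lesssim f^{1/4},\qquad \|\nabla f\|^2\lesssim f,\qquad \nabla^2f\succeq-Cf^{1/2}I,\tag{2.6}$$

$$\nabla f^TW\ge4f-C_0f^{5/4},\qquad v^TW'v\le(1+Cf^{1/4})\|v\|^2+\|\Pi_xv\|^2,\tag{2.7}$$

$$|\nabla^3f[v,v,v]|\lesssim f^{1/4}\|v\|^3+\|\Pi_xv\|\,\|v\|^2.\tag{2.8}$$

*If $f$ is convex near $x^*$, the last term of (2.8) can be replaced by $\|\Pi_xv\|^2\|v\|$.*

*Proof.* Assumption 2.1(iii) gives $\|x-\bar x\|\lesssim f^{1/4}$. The gradient bound holds because $f\ge0$ and $\nabla f$ is Lipschitz near $x^*$. For a unit vector $v$ and small $\tau$,

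$$0\le f(x+\tau v)+f(x-\tau v)\le2f(x)+\tau^2v^T\nabla^2f(x)v+C\tau^4.$$

If $f(x)>0$, take $\tau=f(x)^{1/4}$. If $f(x)=0$, the Hessian is positive semidefinite. This proves (2.6).

Since $f\ge0$, the cubic form $\nabla^3f(\bar x)[v,v,v]$ vanishes on the kernel of $\nabla^2f(\bar x)$. This gives (2.8). If $f$ is convex and $v$ is in that kernel, then $x\mapsto v^T\nabla^2f(x)v$ is minimized at $\bar x$. Hence $\nabla^3f(\bar x)[v,v,\cdot]=0$, which gives the improved bound.

Write $x-\bar x=\xi+y$ with $\xi=\Pi_x(x-\bar x)$. Taylor expansion at $\bar x$ shows that

$$f(x)\ge c\|\xi\|^2-C\|\xi\|\,\|x-\bar x\|^2-C\|x-\bar x\|^4,$$

so $\|\xi\|\lesssim f^{1/2}$. In the Taylor polynomial of degree four, every nonzero term of degree $i$ in $\xi$ and $j$ in $y$ has $2i+j\ge4$. Such a term is $O(f^{(2i+j)/4})$, and differentiation along $W=2\xi+y$ multiplies it by $2i+j$. The Taylor remainder contributes $O(f^{5/4})$ to both $f$ and $\nabla f^TW$. This proves the first part of (2.7).

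Finally, $W'(\bar x)=I-T+\Pi_x$, where $T$ is the orthogonal projector onto the tangent space of $S$. Since $W'$ is Lipschitz, the second part follows. □

From now on we use the notation

$$F_k=f(x_k),\quad \Delta_k=F_k-F_{k+1},\quad r_k=\frac{\Delta_k}{F_k},\quad \varepsilon_k=F_k^{1/10},\quad w_k=F_k^{3/2}h_k.$$

Put $\rho=5$ if $f$ is convex near $x^*$, and $\rho=6$ otherwise. Fix a sufficiently small ball $N_0\subset N$ about $x^*$. Call an index $k$ *regular* if $x_k\in N_0$ and either $x^*$ is isolated or $w_k\le F_k^{-1/20}$.

The next lemma compares the linearized decrease $t_k$ with the actual decrease $\Delta_k$. The value of the constant matters: 6 is the largest for which Lemma 2.6 gives logarithmic growth of $w_k$.

**Lemma 2.5.** *If $k$ is regular, then the step stays in $N$, $\|s_k\|\lesssim\varepsilon_k^2$, and*

$$t_k\le(\rho+C\varepsilon_k)\Delta_k,\qquad p_k^T\big(W(x_{k+1})-W(x_k)\big)\le(\rho+C\varepsilon_k)\Delta_kh_k.\tag{2.9}$$

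*Proof.* We omit the index $k$ and put $v=p/\|p\|$. The function $\tau\mapsto-\nabla f(x+\tau v)^Tv$ is nonnegative along the step and equals $1/\|p\|$ at $\tau=0$. Simpson's rule on $[0,\tau]$ therefore gives

$$f(x)-f(x+\tau v)\ge\frac{\tau}{6\|p\|}-C\tau^5\tag{2.10}$$

for $\tau\le\|s\|$, as long as the segment stays in $N$.

Suppose first that $w\le F^{-1/20}$. The number $\tau_0=12F\|p\|$ is at most $12F^{9/40}$. If $\|s\|\ge\tau_0$, then (2.10) gives $F\ge2F-CF^{9/8}$, which is false in $N_0$. Hence $\|s\|<\tau_0\lesssim\varepsilon^2$, and

$$\|s\|^5=t\|p\|\,\|s\|^4\lesssim t\,w^{5/2}F^{1/4}\le\varepsilon t.$$

Suppose next that $x^*$ is isolated. By (2.1) and the growth condition, the step stays within distance $CF^{1/4}$ of $x^*$. Write

$$f(x+\tau v)-f(x)=\sum_{j=1}^4c_j\tau^j+O(\tau^5).$$

Applying the growth condition at a small fixed $\tau$ shows that $\max_j|c_j|\gtrsim1$ for $x\in N_0$. The left side has modulus at most $\Delta$ on $[0,\|s\|]$. Equivalence of norms on polynomials of degree four gives $\Delta\gtrsim\|s\|^4$, so $\|s\|^5\lesssim\varepsilon\Delta$.

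In both cases, (2.10) at $\tau=\|s\|$ yields $t\le(6+C\varepsilon)\Delta$, and $\|s\|^5\lesssim\varepsilon\Delta$.

Now put $\varphi(\tau)=f(x+\tau s)$. Then $t=\int_0^1\varphi''$ and $\Delta=\int_0^1\tau\varphi''$. If $f$ is convex, the two-point Gauss rule, with nodes $\tau_\pm=(1\pm3^{-1/2})/2$, gives

$$\Delta-\tau_-t=\tfrac12(\tau_+-\tau_-)\varphi''(\tau_+)+O(\|s\|^5)\ge-C\varepsilon\Delta.$$

Since $\tau_->1/5$, the first inequality in (2.9) holds in this case too.

By (2.7), the left side of the second inequality is at most $t[(1+C\varepsilon^2)h+\|\Pi_xp\|^2]$. If $\|\Pi_xp\|^2\le\varepsilon h$, the claim follows from the first inequality. Otherwise,

$$\varphi''(\tau)=s^T\nabla^2f(\bar x)s+O(\varepsilon^2\|s\|^2)=(1+O(\varepsilon))\,s^T\nabla^2f(\bar x)s.$$

Then $t\le(2+C\varepsilon)\Delta$, and the left side is at most $(4+C\varepsilon)\Delta h$. □

We can now control the length of the search direction. Define

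$$Z_k=(4F_k-C_0F_k^{5/4})h_k+p_k^TW(x_k),\qquad z_k=\max\{1,F_k^{1/2}Z_k\}.$$

By (2.6), $F_k^{1/2}Z_k=(4-C_0F_k^{1/4})w_k+O(\sqrt{w_k})$. Hence, when $x_k\in N$ and $F_k$ is small,

$$z_k\asymp1+w_k,\qquad 4w_k\le(1+C\varepsilon_k)z_k+C\sqrt{z_k}.\tag{2.11}$$

**Lemma 2.6.** *If $k$ is regular, then*

$$z_{k+1}\le\max\Big\{1,\ z_k+r_k\Big[\Big(\frac{\rho-6}4+C\varepsilon_k\Big)z_k+C\sqrt{z_k}\Big]\Big\}.\tag{2.12}$$

*Proof.* By (2.2),

$$p_{k+1}^TW(x_{k+1})=p_k^TW(x_{k+1})-(h_{k+1}-h_k)\,g_{k+1}^TW(x_{k+1}).$$

By (2.7), the terms of $Z_{k+1}-Z_k$ that contain $h_{k+1}-h_k$ have a nonpositive sum. With (2.9), this leaves

$$Z_{k+1}-Z_k\le(\rho-4+C\varepsilon_k)\Delta_kh_k.$$

Since $F_{k+1}^{1/2}\le(1-r_k/2)F_k^{1/2}$, we obtain

$$F_{k+1}^{1/2}Z_{k+1}\le(1-r_k/2)z_k+(\rho-4+C\varepsilon_k)r_kw_k.$$

Now apply (2.11). □

On a quadratic function, (2.3) shows that $J_k$ is constant. The last lemma bounds its change in the present setting. Put

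$$I_k=\|g_k\|^2p_{k-1}^T\nabla^2f(x_k)p_k,\qquad M_k=1+\max\{J_k,0\}+w_k^2.$$

**Lemma 2.7.** *If $k$ is regular, then*

$$\|g_k\|^2\lesssim M_k\Delta_k,\qquad |J_k-I_k|+|I_{k+1}-J_k|\lesssim r_kw_k\sqrt{M_k}.\tag{2.13}$$

*If $f$ is convex near $x^*$, the last bound can be replaced by $r_k(w_k+w_k^{3/2})+M_k\|s_k\|$.*

*Proof.* Omit the index $k$, and put $\gamma^2=\|g_k\|^2+\|g_{k+1}\|^2\lesssim F$. By (2.9), $t\sqrt F\,h\lesssim rw\le w$. By (2.6), the matrix $H+C\sqrt F\,I$ is positive semidefinite and bounded. Hence

$$\|Hp\|^2\lesssim p^THp+\sqrt F\,h=1/t+\sqrt F\,h.$$

Now (2.4) gives $\gamma^2\lesssim Mt$, which proves the first claim. It also gives $\gamma\|Hp\|\lesssim\sqrt M$. At every point $x$ of the step we therefore have

$$\gamma\|\Pi_xp\|\lesssim\gamma\|Hp\|+\gamma(\|s\|+F^{1/4})\|p\|\lesssim\sqrt M+w+\sqrt w\lesssim\sqrt M.\tag{2.14}$$

Replacing $H$ in the two expressions (2.5) by $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$, respectively, gives $I_k$ and $I_{k+1}$. Thus

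$$|J_k-I_k|+|I_{k+1}-J_k|\lesssim\gamma th+\gamma^2t\max_x|\nabla^3f(x)[p,p,p]|,$$

where the maximum is over the step. The first term is $O(rw)$. By (2.8) and (2.14), the second is $O(rw^{3/2}+rw\sqrt M)$. In the convex case it is $O(rw^{3/2}+M\|s\|)$. □

## 3. Convergence Rate

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $\{x_k\}$ is generated by Algorithm 2.2. Suppose also that either*

*(a) $x_1$ is sufficiently close to $x^*$, or*

*(b) $x^*$ is isolated and is a cluster point of $\{x_k\}$.*

*Then the iterates stop at, or converge to, a point of $S$, and*

$$f(x_k)-f(x^*)\le C\,\frac{(\log k)^{16}}{k^4}\qquad(k\ge2).\tag{3.1}$$

*If $f$ is convex near $x^*$, the exponent 16 can be replaced by 2. In case (a), $C$ does not depend on $x_1$. In case (b), it may depend on the run.*

*Proof.* By (2.7), every stationary point near $x^*$ lies in $S$. So it suffices to consider iterates with $F_k>0$. Put $\Lambda_k=\log(1/F_k)$.

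In case (b), (2.1) and the growth condition keep the iterates in $N_0$ from some index $k_0$ on. All these indices are regular. In case (a), put $k_0=1$. By (2.6) and (2.7), $\|g_1\|\gtrsim F_1^{3/4}$. Thus $w_1\lesssim1$, the index 1 is regular, and $I_1=0$.

We first bound $w_k$. Suppose that $k_0,\dots,k-1$ are regular. Comparison with integrals gives

$$\sum_{j=k_0}^{k-1}r_j\le\Lambda_k,\qquad \sum_{j=k_0}^{k-1}r_j\varepsilon_j\le10F_{k_0}^{1/10}.$$

Inequality (2.12) implies $\sqrt{z_{j+1}}\le(1+Cr_j\varepsilon_j)\sqrt{z_j}+Cr_j$. If $\rho=5$, the bracket in (2.12) is also negative whenever $z_j$ exceeds a fixed constant. Hence

$$w_k\lesssim\Lambda_k^2,\qquad\text{and}\qquad w_k\lesssim1\ \text{ in the convex case.}\tag{3.2}$$

In case (a), if $F_1$ is small enough, (3.2) implies $w_j\le F_j^{-1/20}$ for $j\le k$. It follows that

$$\sum_{j<k}\|s_j\|\lesssim\sum_{j<k}\Delta_j\sqrt{w_j}\,F_j^{-3/4}\lesssim F_1^{9/40}.$$

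So $x_k\in N_0$, and $k$ is regular. By induction, all indices are regular. In both cases, (3.2) now shows that $\sum\|s_j\|<\infty$, so the iterates converge.

Next we bound $\bar M_k=\max_{k_0\le j\le k}M_j$. Summing (2.13) and using (3.2) gives $\bar M_k\lesssim\Lambda_k^4+\Lambda_k^3\bar M_k^{1/2}$. In the convex case, $\sum_{j\ge k_0}\|s_j\|\lesssim F_{k_0}^{1/4}$, and Lemma 2.7 gives

$$\bar M_k\le|I_{k_0}|+C\Lambda_k+CF_{k_0}^{1/4}\bar M_k.$$

The last coefficient is below $1/2$ if we take $x_1$ close enough in case (a), or increase $k_0$ in case (b). Hence

$$\bar M_k\lesssim\Lambda_k^6,\qquad\text{and}\qquad \bar M_k\lesssim\Lambda_k\ \text{ in the convex case.}\tag{3.3}$$

Finally, let $K_\tau$ be the set of indices $j\in[k_0,k]$ with $\tau\le F_j<2\tau$. By the Cauchy–Schwarz inequality, (2.2) and (2.13),

$$|K_\tau|^2\le\sum_{j\in K_\tau}\|g_j\|^2\sum_{j\in K_\tau}\frac1{\|g_j\|^2}\lesssim\bar M_k\,\tau\cdot\tau^{-3/2}\max_{j\in K_\tau}w_j\lesssim\Lambda_k^8\,\tau^{-1/2}.$$

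Summing $|K_\tau|$ over $\tau=2^iF_k$, $i\ge0$, yields $k-k_0+1\lesssim\Lambda_k^4F_k^{-1/4}$. In the convex case, $\Lambda_k^4$ is replaced by $\Lambda_k^{1/2}$. Either $F_k<k^{-4}$ or $\Lambda_k\le4\log k$, so both stated bounds follow. In particular, the limit of the iterates lies in $S$. □

## 4. Test Problems

We begin with Powell's singular function, whose components are denoted here by $x^{(i)}$:

$$(x^{(1)}+10x^{(2)})^2+5(x^{(3)}-x^{(4)})^2+(x^{(2)}-2x^{(3)})^4+10(x^{(1)}-x^{(4)})^4.$$

Its extension is a sum of such functions over disjoint blocks of variables [13]. These are the problems SING and SINGX of [4].

**Corollary 4.1.** *On Powell's singular function and its extension, Algorithm 2.2 satisfies $f(x_k)=O(k^{-4}\log^2k)$ from every starting point.*

*Proof.* The function is convex. The four linear forms are independent, so it is coercive and has fourth-order growth at its only stationary point, the origin. Exact line search gives $\Delta_k\gtrsim1/h_k$. If $\|g_k\|$ were bounded away from zero, (2.2) would give $\sum\Delta_k=\infty$. Hence the run stops at the origin or has it as a cluster point, and Theorem 3.1(b) applies. □

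The next theorem, with $m=4$, shows that the exponent 4 in Theorem 3.1 is sharp in every dimension $n\ge2$, even for convex polynomials.

**Theorem 4.2.** *Let $m>2$, let $A$ be symmetric positive definite with smallest eigenvalue $\mu$, and let*

$$f(\xi,y)=\tfrac12\xi^TA\xi+|y|^m/m,\qquad(\xi,y)\in R^{n-1}\times R.$$

*If $\xi_1\ne0$ and $0<(m-1)|y_1|^{m-2}<\mu$, then Algorithm 2.2 does not terminate, and*

$$f(x_k)\asymp k^{-2m/(m-2)},\tag{4.1}$$

*with constants that may depend on $x_1$. If $n=2$, then moreover*

$$k^2|y_k|^{m-2}\to\frac{\mu(m-1)}{(m-2)^2},\qquad \frac{mf(x_k)}{|y_k|^m}\to1.\tag{4.2}$$

The case $m=4$, $\mu=1$ of (4.2) is (1.3).

By symmetry we may assume that $y_1>0$. Write $g_k=(v_k,G_k)$ and $p_k=(u_k,-P_k)$, and put

$$\ell_k=(m-1)|y_k|^{m-2},\qquad \eta_k=G_kP_k-\tfrac12,\qquad B(\omega,\lambda)=\lambda\,\omega^T(A-\lambda I)^{-1}\omega.$$

For $\omega\ne0$, the function $B$ is positive and strictly increasing in $\lambda\in(0,\mu)$. By (2.2), the following two quantities do not change when $p_k$ is replaced by $p_{k-1}$:

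$$\omega_k=G_ku_k+P_kv_k,\qquad D_k=\eta_k^2+G_k^2\|u_k\|^2=G_k^2h_k-G_kP_k+\tfrac14.$$

Define $B_k=B(\omega_k,\ell_k)$ and $E_k=D_k+B_k$. Since $p_0=0$, we have $\omega_1=0$ and $E_1=1/4$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2 with $y_1>0$, we have $0<y_{k+1}<y_k$ for all $k$, and $E_2<1/4$. The secant slope $\lambda_k=(G_k-G_{k+1})/(y_k-y_{k+1})$ lies in $(\ell_{k+1},\ell_k)$, and*

$$E_k-E_{k+1}=[B(\omega_k,\ell_k)-B(\omega_k,\lambda_k)]+[B(\omega_{k+1},\lambda_k)-B(\omega_{k+1},\ell_{k+1})]\ge0.\tag{4.3}$$

*Proof.* Assume that the claims hold for all earlier steps. Then $P_k=\sum_{j\le k}G_j/\|g_j\|^2>0$.

For $0<\lambda<\mu$, consider the quadratic model with Hessian $\mathrm{diag}(A,\lambda)$ and gradient $g_k$ at $x_k$. Its exact step $tp_k$ produces the gradient

$$(v',G')=(v_k+tAu_k,\ G_k-\lambda tP_k),\qquad v'^Tu_k=G'P_k.$$

The vector $\omega'=G'u_k+P_kv'$ equals $\omega_k+tP_k(A-\lambda I)u_k$. Since $v_k^Tu_k=G_kP_k-1$, we find

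$$\begin{aligned}B(\omega',\lambda)-B(\omega_k,\lambda)&=\lambda tP_k(\omega'+\omega_k)^Tu_k\\&=(G_k-G')[(G_k+G')h_k-P_k]\\&=D_k-(G'P_k-\tfrac12)^2-G'^2\|u_k\|^2.\end{aligned}\tag{4.4}$$

First take $\lambda=G_k/y_k<\ell_k$. Then (4.4) gives

$$(G'P_k-\tfrac12)^2\le E_k-B(\omega',\lambda)<\tfrac14.$$

The last inequality is strict because $E_k<1/4$ for $k\ge2$, while for $k=1$ we have $u_1\ne0$ and hence $\omega'\ne0$. Thus $G'>0$, so the model attains its minimum on the ray before the ray reaches $y=0$. Where the ray meets $y=0$, the model and $f$ have the same gradient. By convexity, $0<y_{k+1}<y_k$, and so $\ell_{k+1}<\lambda_k<\ell_k$.

Now take $\lambda=\lambda_k$. The model step is then the true step, and (4.4) becomes (4.3). For $k=1$ the inequality is strict because $\omega_2\ne0$. □

*Proof of Theorem 4.2.* Let $k\ge2$, and put

$$a_k=\frac{G_k^2}{\|g_k\|^2},\qquad b_k=P_k(G_k-G_{k+1})=\lambda_kt_kP_k^2,\qquad q_k=\log\frac{\ell_k}{\ell_{k+1}}.$$

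Then

$$\eta_{k+1}=\eta_k-b_k+a_{k+1},\qquad \frac{G_{k+1}}{G_k}=1-\frac{b_k}{1/2+\eta_k}.\tag{4.5}$$

*Part 1: comparison of the variables.* Since $D_k,D_{k+1}\le E_2<1/4$, the numbers $G_kP_k$ and $G_{k+1}P_k$ stay in a compact subset of $(0,1)$. Hence $G_{k+1}\asymp G_k$ and $q_k\asymp b_k$. Also $G_k^2h_k\le1$, while $h_k\to\infty$ because the gradients are bounded. So $G_k\to0$ and $\sum b_k=\infty$.

By (2.3), $J_1=0$ and

$$J_k-J_{k-1}=\|g_k\|^2P_{k-1}P_k(\lambda_k-\lambda_{k-1})\le0.$$

Therefore (2.4) gives $\|g_k\|^2+\|g_{k+1}\|^2\le\|A\|t_k$. Conversely, $t_k\le1/(\mu\|u_k\|^2)$, and both $|v_k^Tu_k|=1-G_kP_k$ and $v_{k+1}^Tu_k=G_{k+1}P_k$ are bounded away from zero. It follows that

$$t_k\asymp\|u_k\|^{-2}\asymp\|v_k\|^2\asymp\|g_k\|^2\asymp\|g_{k+1}\|^2.$$

Together with $B_k\asymp\ell_k\|G_ku_k+P_kv_k\|^2$, this gives

$$\begin{gathered}a_kb_k\asymp\ell_k,\qquad a_{k+1}\asymp a_k\asymp G_k^2\|u_k\|^2\le E_k,\\ b_{k+1}\asymp b_k,\qquad B_k\lesssim b_k\lesssim B_k+\ell_ka_k\lesssim E_k.\end{gathered}\tag{4.6}$$

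Moreover, $\|v_k\|^2\asymp b_kG_k^2/\ell_k\asymp b_ky_k^m$, so $f(x_k)\asymp y_k^m$. To prove (4.1), it remains to show that $\ell_k\asymp k^{-2}$.

*Part 2: the upper bound.* Consider the consecutive indices with $\tau\le\ell_j<2\tau$. Over these indices $\sum b_j\lesssim1$, and hence $\sum a_j\lesssim1$ by (4.5). Since $a_j+b_j\gtrsim\sqrt\tau$, there are $O(\tau^{-1/2})$ of them. Summing over dyadic $\tau$ gives

$$\ell_k\lesssim k^{-2}.\tag{4.7}$$

*Part 3: decay of $E_k$.* The numbers $\log(\ell_k/\lambda_k)$ and $\log(\lambda_k/\ell_{k+1})$ depend only on $q_k$. Both are comparable to $q_k$ and equal $q_k/2+O(q_k^2)$. The logarithmic derivative $\partial\log B/\partial\log\lambda$ lies in $[1,\mu/(\mu-\lambda)]$. Thus (4.3) gives

$$E_k-E_{k+1}\asymp b_k(B_k+B_{k+1})\lesssim b_k^2\lesssim E_k^2.\tag{4.8}$$

In particular $\sum b_kB_k<\infty$. By (4.6) and (4.7), also $\sum b_k^2<\infty$.

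Since $D_{k+1}=(\eta_k-b_k)^2+G_{k+1}^2\|u_k\|^2$, (4.8) implies

$$B_{k+1}-B_k=2\eta_kb_k+O(b_k^2+\ell_k).\tag{4.9}$$

Combining this with (4.5) and $\eta_k^2=E_k-B_k+O(a_k)$, we obtain

$$\begin{aligned}\eta_{k+1}B_{k+1}-\eta_kB_k&=\eta_k(B_{k+1}-B_k)+(a_{k+1}-b_k)B_{k+1}\\&=2b_kE_k-3b_kB_k+O(\sqrt{E_k}\,b_k^2+\ell_k).\end{aligned}\tag{4.10}$$

Summation gives $\sum b_kE_k<\infty$. As $E_k$ is nonincreasing and $\sum b_k=\infty$, we conclude that $E_k\to0$. By (4.8), $1/E_{k+1}\le1/E_k+C$ for large $k$. Hence

$$E_k\gtrsim1/k.\tag{4.11}$$

*Part 4: the lower bound.* Put $\nu=2(m-2)/(m-1)$. Since $E_k\to0$, (4.5) and (4.3) now give

$$q_k=\nu b_k\big(1+O(\sqrt{E_k})\big),\qquad E_k-E_{k+1}=\tfrac12q_k(B_k+B_{k+1})\big(1+O(\sqrt{E_k})\big).\tag{4.12}$$

Define $U_k=E_k-\frac\nu3\eta_kB_k$, so that $U_k/E_k\to1$. By (4.9), (4.10) and (4.12), the terms $b_kB_k$ cancel in the increment of $U_k$:

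$$U_{k+1}-U_k=-\big(\tfrac23+o(1)\big)q_kU_k+O(\ell_k).$$

Since $2/3>3/5$, for large $k$ we have $U_{k+1}\le(\ell_{k+1}/\ell_k)^{3/5}U_k+C\ell_k$. With (4.7), this yields

$$E_k\ell_k^{-3/5}\lesssim1+\sum_{j<k}\ell_j^{2/5}\lesssim k^{1/5}.\tag{4.13}$$

By (4.11), $\ell_k^{3/5}\gtrsim k^{-6/5}$. This proves (4.1).

*Part 5: the limit for $n=2$.* By (4.6), (4.11) and (4.13), $a_k\asymp b_k\asymp E_k\asymp1/k$ and $\eta_k=O(k^{-1/2})$. Since $\|v_k\|^2\asymp b_ky_k^m$, the second limit in (4.2) holds.

Now $A=\mu$, and $u_k$ and $v_k$ are scalars with

$$u_kv_k=\eta_k-\tfrac12,\qquad u_kv_{k+1}=\eta_k+\tfrac12-b_k,\qquad \mu t_ku_k^2=1-b_k.$$

These relations give $a_{k+1}/a_k=1+O(|\eta_k|+1/k)$. They also show that each of $a_kb_k/4$, $a_kB_k$ and $b_kG_k^2u_k^2$ equals $\ell_k/(4\mu)+O(k^{-5/2})$. The first line of (4.10) therefore becomes

$$\eta_{k+1}B_{k+1}-\eta_kB_k=b_k(\eta_k^2+E_k-2B_k)+O(k^{-5/2}).$$

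By (4.12), the bounded sequence $V_k=(E_k-\frac\nu2\eta_kB_k)/\sqrt{\ell_k}$ satisfies

$$V_{k+1}-V_k=-\frac{\nu b_k}{2\sqrt{\ell_k}}\,\eta_k^2+O(k^{-3/2}).$$

Hence $\sum\eta_k^2<\infty$.

Define the bounded sequence $\zeta_k$ by $a_k=\sqrt{\ell_k/\mu}\,e^{-\zeta_k}$. Then

$$b_k=\sqrt{\ell_k/\mu}\,e^{\zeta_k}+O(k^{-3/2}),\qquad \zeta_{k+1}-\zeta_k=O(|\eta_k|+1/k).$$

By (4.5),

$$\eta_{k+1}\zeta_{k+1}-\eta_k\zeta_k=-2\sqrt{\ell_k/\mu}\;\zeta_k\sinh\zeta_k+O(\eta_k^2+k^{-3/2}).$$

Thus $\sum\zeta_k^2/k<\infty$. By Kronecker's lemma, the averages of $\zeta_k^2$ tend to 0, so those of $e^{\zeta_k}$ tend to 1. Finally, (4.12) gives

$$\ell_{k+1}^{-1/2}-\ell_k^{-1/2}=\frac{\nu}{2\sqrt\mu}\,e^{\zeta_k}+o(1).$$

Therefore $k^2\ell_k\to4\mu/\nu^2$, which is the first limit in (4.2). □
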